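\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\NN}{\mathcal N}
\begin{document}

\title{{\bf Supervisory Control of Kronecker Powers of Max-Min Automata: Undecidability with One Fuzzy Event}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For fuzzy discrete event systems modeled by max-min automata, Qiu gave a finite test for the existence of a supervisor and defined parallel composition by Kronecker products. We study plants and specifications composed in this way from $N$ identical components that have rational grades and share all events. We prove the following. (i) It is undecidable whether a supervisor exists for every $N$, even with one event and grades in $\{0,\frac14,\frac12,1\}$. The same holds for ``some $N$'' and ``all large $N$''. (ii) The logarithm of the least factor by which a supervisor must exceed the specification is linear in $N$ up to an explicit constant, and its slope is computable to any precision. (iii) With any finite number of events, the sets of sizes $N$ that admit a supervisor are exactly the sets decidable in space polynomial in $N$. (iv) The proof of (i) also shows that it is undecidable whether a real linear system with convex polytopic state and input constraints can be kept safe from a given state, and whether a Markov decision process can keep its expected cost below a bound at every step.

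\section*{I. Introduction}

A discrete event system (DES) changes state when events occur, and a supervisor restricts its behavior by disabling some of them [1]. Lin and Ying [2] introduced fuzzy DESs, whose states are vectors and whose events are matrices of grades in $[0,1]$. Qiu [3] characterized the specifications that a supervisor can achieve when each event is uncontrollable to some degree. Related theories, including partial observation and decentralized control, appear in [4,5,6].

A central concern of [3] is whether the existence of a supervisor can be tested. A max-product automaton may reach infinitely many fuzzy states, and equivalence of such automata is undecidable by Krob's theorem [7]. A max-min automaton reaches finitely many, and Qiu's computing tree gives a finite test. The same paper builds large systems from small ones by tensor products. If a system consists of $N$ copies of one component, one would like to test it once for all $N$. The computing tree treats only one $N$ at a time.

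The answer can depend on $N$, because the composition of [3] mixes two operations. Grades are multiplied across components and minimized along time. Components can therefore raise their joint possibility by taking their unlikely transitions at different moments.

Our main result, Theorem 2, is that no test for all $N$ exists, even with a single event and four grades. Theorem 1 shows that an approximate test does exist. Theorem 3 determines which sets of sizes can admit a supervisor when several events are allowed.

Undecidability for systems of arbitrarily many processes goes back to Apt and Kozen [8], and populations with a leader can simulate counter machines [9]. By contrast, the problem of steering any number of identical crisp automata to a target is decidable [10]. In our one-event problem there is no leader, and no input to select the branches of a computation. The components interact only through one linear inequality per step. The problem is therefore one about iterating a \emph{convex} polyhedral relation.

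Such iteration has been studied under several names. Ben-Amram, Genaim and Masud [11] proved undecidability for integer linear-constraint loops with an irrational coefficient; see [12] for a survey of these loops. Fijalkow et al.\ [13] proved undecidability of reachability for linear systems with nonconvex input sets, and hardness for open problems on linear recurrences in the convex case. Safety of the distribution of a Markov decision process from a given start was known to be hard in the same sense [14,15]. We know of no earlier undecidability proof for the convex problems with rational data stated in Corollary 2.

The key step is Lemma 2. It attaches dual variables to a trajectory, so that linear constraints alone enforce piecewise affine dynamics. It draws on linear programming duality, on Mangasarian's reduction of certain complementarity problems to linear programs [16], and on the observation of Boldrin and Montrucchio [17] that strong discounting can make prescribed dynamics optimal.

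Section II gives the model and the approximate test. Section III proves undecidability and applies it to linear systems. Section IV characterizes the sets of sizes, and Section V lists remaining questions.

\section*{II. Parallel Powers of Fuzzy DESs}

\subsection*{{\it A. Max-Min Automata and Supervisors}}

A \emph{max-min automaton} $G$ has a finite set $Q$ of crisp states, an initial vector $a\in[0,1]^Q$, and a matrix $A_\sigma\in[0,1]^{Q\times Q}$ for each $\sigma$ in a finite event set $\Sigma$. The entries are called \emph{grades} and are rational throughout. The fuzzy state after $s=\sigma_1\cdots\sigma_T$ is $a\odot A_{\sigma_1}\odot\cdots\odot A_{\sigma_T}$, where $\odot$ is the max-min product. Its largest entry is
\[
L_G(s)=\max_{i_0,\dots,i_T}\min\{a(i_0),A_{\sigma_1}(i_0,i_1),\dots,A_{\sigma_T}(i_{T-1},i_T)\}.
\]

Write $L=L_G$, and let $u(\sigma)\in[0,1]$ be the rational degree to which $\sigma$ is uncontrollable. A supervisor assigns degrees $S(s)(\sigma)\in[0,1]$. It is \emph{admissible} if $S(s)(\sigma)\ge\min\{u(\sigma),L(s\sigma)\}$ for all $s,\sigma$. Its closed-loop language is given by $L_{S/G}(\epsilon)=1$ and
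\[
L_{S/G}(s\sigma)=\min\{L_{S/G}(s),L(s\sigma),S(s)(\sigma)\}.
\]
Let a specification $K\le L$ satisfy $K(\epsilon)=1$ and $K(s\sigma)\le K(s)$. By [3, Theorem 1], an admissible supervisor with $L_{S/G}=K$ exists if and only if
\begin{equation}\label{ctrl}
\min\{K(s),u(\sigma),L(s\sigma)\}\le K(s\sigma)\qquad\text{for all }s,\sigma .
\end{equation}

The least admissible closed-loop language containing $K$ is given by
\begin{equation}\label{inf}
K^{>}(\epsilon)=1,\qquad K^{>}(s\sigma)=\max\bigl\{K(s\sigma),\min\{K^{>}(s),u(\sigma),L(s\sigma)\}\bigr\}.
\end{equation}
Indeed, induction on $s$ shows that every admissible closed loop containing $K$ contains $K^>$. It also shows that $S(s)(\sigma)=\max\{K(s\sigma),\min\{u(\sigma),L(s\sigma)\}\}$ achieves $K^>$. If $u\equiv1$, then $K^>=L$, so (\ref{ctrl}) says that $K=L$.

\subsection*{{\it B. Composition of Identical Components}}

Let $G^N$ be the max-min automaton on $Q^N$ with initial vector $a^{\otimes N}$ and matrices $A_\sigma^{\otimes N}$, where $\otimes$ is the ordinary Kronecker product. This is the parallel composition of $N$ copies of $G$ with all events shared, as in [3, Section II.B and Example 1].

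{\it Definition 1.} A \emph{control problem} is a triple $P=(G,H,u)$. The plant $G$ and specification $H$ are max-min automata with the same states and events. Every grade of $H$ is at most the corresponding grade of $G$, and some initial grade of $H$ is $1$. Put $L_N=L_{G^N}$ and $K_N=L_{H^N}$.

Let $\NN(P)$ be the set of $N\ge1$ for which an admissible supervisor of $G^N$ achieves $K_N$. The \emph{excess} $E_N$ is the least $E\ge0$ for which some admissible supervisor satisfies
\[
K_N\le L_{S/G^N}\le 2^{E}K_N,
\]
and is $\infty$ if there is no such $E$. Thus $N\in\NN(P)$ exactly when $E_N=0$.

{\it Example 1.} Let $G$ have one event $\sigma$, with $u(\sigma)=1$, and start in state $1$. It has a route $1\to2\to4$ with grades $1,\frac14$ and a route $1\to3\to4$ with grades $\frac14,1$. Let $H$ keep only the first route. Then $L_N(\sigma\sigma)=4^{-\lceil N/2\rceil}$ and $K_N(\sigma\sigma)=4^{-N}$, and the languages agree on all other strings. Hence $\NN(P)=\{1\}$ and $E_N=2\lfloor N/2\rfloor$. \hfill$\Box$

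We call $-\log_2$ of a grade its \emph{cost}. For a path $\pi$ of $G$ labeled $s$, let $c_0(\pi)$ be its initial cost and $c_t(\pi)$ the cost of its $t$th transition. A path of $G^N$ is an $N$-tuple of paths of $G$, so
\begin{equation}\label{V}
V_N^G(s):=-\log_2L_{G^N}(s)=\min_{\pi_1,\dots,\pi_N}\ \max_{0\le t\le|s|}\ \sum_{j=1}^Nc_t(\pi_j).
\end{equation}
The fractional version of (\ref{V}) is
\begin{equation}\label{v}
v^G(s)=\min_\mu\ \max_{0\le t\le|s|}\ \sum_\pi\mu(\pi)c_t(\pi),
\end{equation}
where $\mu$ ranges over probability distributions on the paths labeled $s$ whose costs are all finite. The minimum is attained if such paths exist. Otherwise we set $v^G(s)=\infty$.

Let $C$ be an upper bound on the sum of the finite costs in any one matrix or initial vector of $G$ or $H$, and on every finite value of $-\log_2u(\sigma)$.

{\it Theorem 1.} For every control problem there is $e\in[0,\infty]$ such that
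\[
Ne-C\le E_N\le Ne+C\qquad\text{for all }N\ge1 .
\]
Each $2^{E_N}$ is rational or infinite and can be computed. Hence one can decide whether $e=\infty$, and otherwise compute $e$ to any precision.

{\it Proof:} We first show that, for every $s$,
\begin{equation}\label{lln}
Nv^G(s)\le V_N^G(s)\le Nv^G(s)+C,
\end{equation}
and likewise for $H$. We may assume that a path with finite costs exists. The left inequality follows by taking the empirical distribution of an optimal tuple.

For the right inequality, unfold $G$ along $s$ into an acyclic network, with a source before time $0$ and a sink after time $|s|$. For an optimal $\mu$, the measure $N\mu$ gives a flow of value $N$. Use the ceilings of its arc values as capacities. By the integral flow theorem there are $N$ paths that together respect these capacities. Each arc gains less than one unit, and unused arcs stay unused. So the cost at each time rises by at most $C$.

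Put $U_N=-\log_2K_N^>$. By (\ref{inf}), $U_N(\epsilon)=0$ and
\[
U_N(s\sigma)=\min\bigl\{V_N^H(s\sigma),\max\{U_N(s),-\log_2u(\sigma),V_N^G(s\sigma)\}\bigr\}.
\]
Define $w$ by the same recursion, with $v^H,v^G$ in place of $V_N^H,V_N^G$ and with each finite $-\log_2u(\sigma)$ replaced by $0$. Induction and (\ref{lln}) give $Nw\le U_N\le Nw+C$. Since
\[
E_N=\sup\{V_N^H(s)-U_N(s):U_N(s)<\infty\},
\]
the bounds hold with $e=\sup\{v^H(s)-w(s):w(s)<\infty\}$.

Finally, consider the triple formed by the fuzzy states of $G^N$ and $H^N$ after $s$ and the number $K_N^>(s)$. It takes finitely many values and determines the triple after $s\sigma$. A computing tree as in [3] therefore lists all triples and gives $2^{E_N}$. \hfill$\Box$

{\it Remark 1.} If $e<\infty$, one computation at a size $N_0\ge C/\varepsilon$ determines $E_N/N$ within $2\varepsilon$ for every $N\ge N_0$. If $e=0$, the specification can be met within the fixed factor $2^C$ at every size. If $e>0$, the set $\NN(P)$ is finite.

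\section*{III. Undecidability of Controllability with One Event}

\subsection*{{\it A. The Main Theorem}}

Call a control problem \emph{elementary} if it has one event $\sigma$, with $u(\sigma)=1$, a single initial state of grade $1$, and all grades in $\{0,\frac14,\frac12,1\}$.

A counter machine has instructions of three kinds: increment a counter and jump; jump if a counter is zero, and otherwise decrement it and jump elsewhere; halt. It starts at instruction $1$ with zero counters, and we assume it has one halt instruction. Halting is undecidable for two counters [18]. We add a third counter and increment it after every original nonhalting instruction, so that no configuration repeats. Below, $M$ denotes a machine of this form.

{\it Theorem 2.} From $M$ one can compute elementary control problems $P$ and $P'$ with the following properties.

(i) If $M$ does not halt, $\NN(P)$ contains every $N\ge1$. If $M$ halts, then $P$ has $e>0$, and so $\NN(P)$ is finite.

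(ii) $\NN(P')$ is nonempty if and only if $M$ halts.

{\it Corollary 1.} For elementary control problems, it is undecidable whether a supervisor exists for all $N$, for all large $N$, for infinitely many $N$, or for some $N$. It is also undecidable whether $e=0$. In particular, there is no computable bound $N_0(P)$ such that testing the sizes up to $N_0(P)$ settles the question for all sizes.

The proof of Theorem 2 has three steps. We encode $M$ by a piecewise affine map, enforce that map by linear constraints, and check the constraints with one fuzzy event.

\subsection*{{\it B. From Counter Machines to Linear Constraints}}

Vector inequalities, minima and positive parts $[\,\cdot\,]_+$ are taken coordinatewise, and $\one$ is the all-one vector. The first lemma is a standard kind of simulation [19,20]. We include a proof of the form we need.

{\it Lemma 1.} From $M$ one can compute a map $F(x)=[Wx+b]_+$ on $\mathbb R^d$ with rational $W,b$, a coordinate $h$, and a fixed point $x^*\in\{0,1\}^d$ of $F$, with the following properties. The orbit $\bar x_t=F^t(0)$ stays in $[0,1]^d$. If $M$ halts, then $h(\bar x_\tau)=1$ for some $\tau$, and the orbit reaches $x^*$. Otherwise $h(\bar x_t)=0$ for all $t$, and the orbit is infinite.

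{\it Proof:} Encode the counters by $\gamma(c)=(1,2^{-c_1},2^{-c_2},2^{-c_3})$, with coordinates numbered $0,\dots,3$. Let $\Delta_j$ be the diagonal matrix that halves coordinate $j$. A vector $x$ consists of a scalar $\rho$ and two vectors $\alpha_i,\beta_i\in\mathbb R^4$ for each instruction $i$.

For an instruction $l$, let the affine function $\Gamma_l(x)$ be the sum of the following terms:
\begin{itemize}
\item $(1-\rho)\one$, if $l=1$;
\item $\Delta_j\alpha_i$, for each $i$ that increments counter $j$ and jumps to $l$;
\item $\beta_i$, for each test $i$ whose zero branch leads to $l$;
\item $\Delta_j^{-1}(\alpha_i-\beta_i)$, for each test $i$ of counter $j$ whose nonzero branch leads to $l$.
\end{itemize}
Define $F$ by
\[
\rho'=1,\qquad \alpha_l'=[\Gamma_l]_+,\qquad \beta_l'=[\Gamma_l-2(\Gamma_{l,0}-\Gamma_{l,j})\one]_+ .
\]
The last formula applies when $l$ tests counter $j$. For other instructions put $\beta_l'=0$.

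If $\Gamma_l=0$, then $\alpha_l'=\beta_l'=0$. If $\Gamma_l=\gamma(c)$, then $\alpha_l'=\gamma(c)$. For a test, moreover, $\beta_l'=\gamma(c)$ when $c_j=0$. When $c_j\ge1$ we have $2(1-2^{-c_j})\ge1$, so $\beta_l'=0$.

By induction, $\Gamma_l(\bar x_t)=\gamma(c)$ if $M$ is at instruction $l$ with counters $c$ at time $t$, and $\Gamma_l(\bar x_t)=0$ otherwise. After the halt instruction all $\Gamma_l$ vanish. Let $h$ be coordinate $0$ of $\alpha_{\rm halt}$, and let $x^*$ have $\rho=1$ and all other coordinates zero. The assertions follow, since $M$ never repeats a configuration. \hfill$\Box$

The equation $x'=F(x)$ is not a convex constraint. Its relaxation $x'\ge0$, $x'\ge Wx+b$ is convex, but it allows $x'$ to be too large. We now add variables that rule this out.

Put $\Lambda=1+\sum_{i,j}|W_{ij}|$ and $\kappa=\lceil32d\Lambda\rceil$. Consider points
\[
z=(x,y,g)\in[0,1]^d\times[0,2]^d\times[0,2d].
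\]
Let $R$ be the rational polytope of all pairs $(z,z')$ of such points with
\begin{equation}\label{R}
x'\ge Wx+b,\qquad y\le\one+\kappa^{-1}W^{\top}y',\qquad g'=\kappa(g-\one\cdot x)+b\cdot y' .
\end{equation}
A \emph{run} is a finite or infinite sequence $z_t=(x_t,y_t,g_t)$ with $z_0=0$ and $(z_t,z_{t+1})\in R$.

Intuitively, $g$ equals the inner product $y\cdot x$ as long as the run is correct, although it is updated linearly. An error makes $g$ fall below $y\cdot x$. The difference then grows geometrically until $g$ would become negative.

{\it Lemma 2.} (i) There is an infinite run with $x_t=\bar x_t$ for all $t$.

(ii) Every run $z_0,\dots,z_T$ satisfies
\[
\|x_t-\bar x_t\|_1\le8d\,\kappa^{t-T}\le\tfrac14\qquad(0\le t<T).
\]
Hence every infinite run has $x_t=\bar x_t$ for all $t$.

(iii) One can compute a rational point $z^*=(x^*,y^*,g^*)$ with $(z^*,z^*)\in R$. If $M$ halts, the run in (i) can be chosen rational and eventually equal to $z^*$.

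{\it Proof:} Denote the slacks in (\ref{R}) by
\[
r_{t+1}=x_{t+1}-Wx_t-b,\qquad p_t=\one+\kappa^{-1}W^{\top}y_{t+1}-y_t .
\]
For arbitrary vectors $x_t,y_t,x_{t+1},y_{t+1}$ we have the identity
\begin{equation}\label{id}
y_{t+1}\cdot x_{t+1}=\kappa(y_t\cdot x_t-\one\cdot x_t)+b\cdot y_{t+1}+y_{t+1}\cdot r_{t+1}+\kappa\,p_t\cdot x_t ,
\end{equation}
because the two terms $y_{t+1}\cdot Wx_t$ on the right cancel. By the choice of $\kappa$,
\begin{equation}\label{range}
\tfrac12\one\le\one+\kappa^{-1}W^{\top}y\le2\cdot\one\qquad\text{for all }y\in[0,2]^d .
\end{equation}

(i) Set $x_t=\bar x_t$, so that $r_{t+1}\ge0$. Let $J_t$ be the diagonal $0$--$1$ matrix that selects the positive coordinates of $x_t$. Consider the equations
\begin{equation}\label{dual}
y_t=J_t(\one+\kappa^{-1}W^{\top}y_{t+1})\qquad(t\ge0).
\end{equation}
By (\ref{range}), their right sides map the space of sequences in $[0,2]^d$ into itself. This map contracts the supremum distance by a factor at most $\Lambda/\kappa<1$. So (\ref{dual}) has a unique solution in that space.

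For this solution $p_t\ge0$, and $p_t$ vanishes wherever $x_t$ is positive. Thus $p_t\cdot x_t=0$. Wherever $y_{t+1}$ is positive, $x_{t+1}$ is positive and hence $r_{t+1}$ vanishes. Thus $y_{t+1}\cdot r_{t+1}=0$. Put $g_t=y_t\cdot x_t\in[0,2d]$. Then (\ref{id}) is the last equation of (\ref{R}). Also $J_0=0$, so $z_0=0$.

(ii) For any run put $\Phi_t=y_t\cdot x_t-g_t$. Then $\Phi_0=0$ and $\Phi_T\le2d$. Subtracting the last equation of (\ref{R}) from (\ref{id}) gives
\[
\Phi_{t+1}=\kappa\Phi_t+y_{t+1}\cdot r_{t+1}+\kappa\,p_t\cdot x_t .
\]
Therefore
\[
\sum_{t=1}^{T}\kappa^{T-t}\,y_t\cdot r_t+\sum_{t=0}^{T-1}\kappa^{T-t}\,p_t\cdot x_t=\Phi_T\le2d ,
\]
and all vectors in these sums are nonnegative. For $1\le t<T$, (\ref{range}) gives $p_t+y_t\ge\frac12\one$. Hence
\[
\tfrac12\|\min(x_t,r_t)\|_1\le y_t\cdot r_t+p_t\cdot x_t\le2d\,\kappa^{t-T}.
\]
Now $x_t-F(x_{t-1})=x_t-[x_t-r_t]_+=\min(x_t,r_t)$, and $F$ is $\Lambda$-Lipschitz in the norm $\|\cdot\|_1$. It follows that
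\[
\|x_t-\bar x_t\|_1\le\Lambda\|x_{t-1}-\bar x_{t-1}\|_1+4d\,\kappa^{t-T}.
\]
Since $x_0=\bar x_0$ and $\Lambda\le\kappa/2$, induction gives the bound $8d\kappa^{t-T}$. This is at most $8d/\kappa\le\frac14$. For an infinite run, let $T\to\infty$.

(iii) Let $J$ select the positive coordinates of $x^*$. By contraction, the rational linear system $y=J(\one+\kappa^{-1}W^\top y)$ has a unique solution $y^*$, and it lies in $[0,2]^d$. Put $g^*=y^*\cdot x^*$. The verification in (i), applied to the constant orbit $x^*$, gives $(z^*,z^*)\in R$.

If $\bar x_t=x^*$ for $t\ge t_0$, uniqueness in (\ref{dual}) restricted to $t\ge t_0$ gives $y_t=y^*$ there. The earlier $y_t$ are then rational by (\ref{dual}). \hfill$\Box$

\subsection*{{\it C. Realization by One Fuzzy Event}}

We represent each variable by the number of components in a certain place, called a \emph{pool}. Coefficients are represented by copies of pools, much as Itai [21] represents linear programs by flows with equal arcs.

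List the inequalities defining $R$, writing each equation as two inequalities. Append one last inequality, $2h(x)\le1$, where $x$ is the unprimed variable. After clearing denominators and moving terms, each inequality has the form
\[
\sum_j a_j\xi_j\le\sum_j a_j'\xi_j,\qquad \xi=(1,z,z'),
\]
with nonnegative integer coefficients. Introduce the following pools.
\begin{itemize}
\item There is a \emph{main} pool for each coordinate of $\xi$. These are the \emph{unit} pool, the \emph{old} pools for $z$, and the \emph{new} pools for $z'$.
\item Each inequality has its own two \emph{groups} of pools. The left group has $a_j$ pools designated as copies of main pool $j$, for each $j$. The right group has $a_j'$ such copies.
\item One more group $Z$ has $D$ copies of the unit pool, where $D$ is $2d$ times the number of pools in the first two items.
\item There is a \emph{reservoir}.
\end{itemize}
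A \emph{comparison} is a pair $(X,Y)$ of disjoint sets of pools. It holds for an assignment of masses to pools if ${\rm mass}(X)\le{\rm mass}(Y)$. We use three types:

(a) each copy against its main pool, in both directions;

(b) $Z$ against the set of all other pools, in both directions;

(c) the left group of each inequality against its right group.

\noindent Number the comparisons $(X_1,Y_1),\dots,(X_m,Y_m)$, ending with the type (c) comparison for $2h(x)\le1$.

Define a one-event automaton $G_2$. Its states are an initial state $*$ and the pairs $(A,j)$, where $A$ is a pool and $0\le j\le m$. Its transitions are as follows, and all other grades are zero.
\begin{itemize}
\item For $1\le j\le m$, the transition $(A,j-1)\to(A,j)$ has grade $\frac14$ if $A\in X_j$, grade $1$ if $A\in Y_j$, and grade $\frac12$ otherwise.
\item If $A$ is a new pool and $B$ is the corresponding old pool, then $(A,m)\to(B,0)$ has grade $\frac12$.
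\item From $*$, and from every $(A,m)$ with $A$ not a new pool, there is a transition of grade $\frac12$ to every $(B,0)$ with $B$ not an old pool.
\end{itemize}
Obtain $G_1$ by raising the grades in the first item to $1$ for $j=m$. Obtain $G_0$ by doing so for all $j$. Then $G_2\le G_1\le G_0$ entrywise.

Time is divided into \emph{rounds}, each consisting of one redistribution step and $m$ comparison steps. If the total mass is $N$, a redistribution costs $N$. In $G_2$, comparison step $j$ costs
\begin{equation}\label{cost}
N+{\rm mass}(X_j)-{\rm mass}(Y_j).
\end{equation}
A step whose grades were raised costs $0$.

A \emph{schedule} assigns nonnegative masses of total $N$ to the pools in each round, subject to two rules. The old pools are empty in round $1$. In each later round, every old pool has the mass that its new pool had in the preceding round.

All other mass can be redistributed freely. So the schedules are exactly the assignments induced by the measures $N\mu$ in (\ref{v}), and the integral schedules are exactly those induced by the $N$-tuples in (\ref{V}). Put $\eta=N/(2D)$.

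{\it Lemma 3.} (i) Suppose a schedule satisfies comparisons $1,\dots,m-1$ in rounds $1,\dots,t$. Let $\eta z_i$ be the vector of masses of the new pools in round $i$. Then $0,z_1,\dots,z_t$ is a run, and comparison $m$ holds in round $t$ if and only if $h(x_{t-1})\le\frac12$.

(ii) Every run arises in this way, for every $N$. The masses in round $t$ are $N$ times fixed rational affine functions of $(z_{t-1},z_t)$.

(iii) If a schedule satisfies all comparisons in every round, some integral schedule violates each comparison by at most $1$.

{\it Proof:} (i) By (b), the group $Z$ has mass $N/2$. By (a), the unit pool has mass $\eta$, and every copy has the mass of its main pool. The comparisons (c) are therefore the listed inequalities multiplied by $\eta$.

(ii) In round $t$, give main pool $j$ and all its copies the mass $\eta\xi_j$, where $\xi=(1,z_{t-1},z_t)$. Then $Z$ has mass $N/2$. Since $\xi_j\le2d$, the remaining main pools and copies have total mass at most $D\eta=N/2$. Put the rest in the reservoir.

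(iii) Round the mass of each main pool down. This preserves the two rules for schedules. In each group, round the copies up or down so that their total becomes the floor of their former total. This is possible because that floor lies between the sum of their floors and the sum of their ceilings. Give the reservoir the remainder, which is nonnegative.

Each copy now differs from its main pool by at most $1$. The two sides of (b) are $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The comparisons (c) still hold, since the floor function is monotone. \hfill$\Box$

{\it Proof of Theorem 2:} Take $P=(G_1,G_2,1)$ and $P'=(G_0,G_1,1)$. Write $V_N^i(T)$ for $V_N^{G_i}(\sigma^T)$. These numbers are integers and vanish for $T=0$. The first step costs $N$, so for $T\ge1$,
\begin{equation}\label{chain}
N=V_N^0(T)\le V_N^1(T)\le V_N^2(T).
\end{equation}

(i) Suppose $M$ does not halt. The run of Lemma 2(i) has $h(x_t)=0$ throughout, so its schedule satisfies all comparisons. By Lemma 3(iii) and (\ref{cost}), $V_N^2(T)\le N+1$ for all $N$ and $T$.

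In view of (\ref{chain}), the values $V_N^1(T)$ and $V_N^2(T)$ can differ only if $V_N^1(T)=N$. Take an integral schedule attaining this value. Suppose comparison $m$ of round $t$ occurs within the first $T$ steps. Then all other comparisons of rounds $1,\dots,t$ have already been enforced by $G_1$. By Lemma 3(i) and Lemma 2(ii), $h(x_{t-1})\le\frac14$, so comparison $m$ holds too. Hence $V_N^2(T)=N$. The two languages thus agree for every $N$, and $\NN(P)$ contains every $N$.

Now suppose $M$ halts, with $h(\bar x_\tau)=1$. Let $s=\sigma^{(m+1)(\tau+1)}$, which spans $\tau+1$ rounds. Lemmas 2(i) and 3(ii) give $v^{G_1}(s)=1$. If $v^{G_2}(s)\le1$, a minimizer in (\ref{v}) gives a schedule satisfying every comparison in these rounds. It yields a run $z_0,\dots,z_{\tau+1}$ with $h(x_\tau)\le\frac12$, whereas Lemma 2(ii) gives $h(x_\tau)\ge\frac34$. So $v^{G_2}(s)>1$.

Since $u=1$, we have $K_N^>=L_N$. By (\ref{lln}),
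\[
E_N\ge V_N^{G_2}(s)-V_N^{G_1}(s)\ge N\bigl(v^{G_2}(s)-1\bigr)-C .
\]
Hence $e>0$.

(ii) By (\ref{chain}), $N\in\NN(P')$ if and only if $V_N^1(T)=N$ for all $T\ge1$. By K\"onig's lemma, this holds if and only if some infinite integral schedule of total mass $N$ always satisfies comparisons $1,\dots,m-1$.

Such a schedule gives an infinite run that takes finitely many values. By Lemma 2(ii) the orbit $(\bar x_t)$ is then finite, so $M$ halts. Conversely, if $M$ halts, Lemma 2(iii) gives an infinite rational run with finitely many values. By Lemma 3(ii), its schedule is integral once $N$ clears finitely many denominators. \hfill$\Box$

\subsection*{{\it D. Applications to Linear Systems and Markov Decision Processes}}

{\it Corollary 2.} The following problems are undecidable. All input data are rational, and all polytopes are compact and convex.

(a) Given a polytope $R\subset\mathbb R^k\times\mathbb R^k$, is there an infinite real sequence $0=z_0,z_1,\dots$ with $(z_t,z_{t+1})\in R$ for all $t$?

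(b) Given also a point $z^*$, does some finite sequence of this kind end at $z^*$?

(c) Given a linear system $\xi_{t+1}=A\xi_t+B\omega_t$ and polytopes $X\ni0$ and $\Omega$, can real inputs $\omega_t\in\Omega$ keep the state in $X$ forever, starting from $\xi_0=0$?

(d) Given a finite Markov decision process with deterministic actions, an initial state, and state costs in $\{0,1,2\}$, does some randomized, possibly time-dependent policy keep the expected cost at most $1$ at every time?

{\it Proof:} (a) Let $R^+$ be the polytope of Lemma 2 with the added inequality $2h(x)\le1$. By Lemmas 1 and 2, it has an infinite run exactly when $M$ does not halt.

(b) Use $R$ and $z^*$ from Lemma 2. If $M$ halts, a run reaches $z^*$. Conversely, a run that reaches $z^*$ can stay there forever. By Lemma 2(ii) the orbit is then finite, so $M$ halts.

(c) Let the state be $(z,z',f)$ with $f$ a scalar, and let the input $(z'',1)$ send it to $(z',z'',1)$. Here $z''$ ranges over the box used to define $R$. Let $X$ be the convex hull of the origin and $R^+\times\{1\}$. Its section at $f=1$ is $R^+\times\{1\}$, so the question is the one in (a).

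(d) Take the transitions of $G_2$ as actions. The cost of each transition depends only on its target, so it defines a state cost. Give $*$ the cost $0$. If $M$ does not halt, the infinite schedule satisfying all comparisons defines a suitable policy. If $M$ halts, we found a string $s$ with $v^{G_2}(s)>1$, which excludes every policy. \hfill$\Box$

\section*{IV. The Sets of Sizes That Admit a Supervisor}

We now allow any finite number of events.

{\it Theorem 3.} A set of positive integers equals $\NN(P)$ for some control problem $P$ if and only if membership of $N$ in it can be decided in space polynomial in $N$. Every such set arises with $u\equiv1$ and grades in $\{0,\frac14,\frac12,1\}$.

We need two auxiliary devices. A \emph{program} is a regular language over finitely many commands ${\rm inc}_j$, ${\rm dec}_j$, ${\rm zero}_j$ and ${\rm out}_a$. A word of the program is \emph{valid} if, when executed from zero counters, it keeps the counters nonnegative, passes all zero tests, and never makes their sum exceed its final value. Its \emph{size} is one plus that final sum. Its \emph{output} is the sequence of symbols $a$ in its commands ${\rm out}_a$.

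A \emph{checker} is a nondeterministic finite automaton that reads outputs. Each transition may increment or decrement one counter, but there are no tests. It \emph{$N$-accepts} a word if some accepting run starts and ends with zero counters, and keeps them nonnegative with sum at most $N-1$.

The next lemma uses the error-guessing technique of Meyer and Stockmeyer [22].

{\it Lemma 4.} Let membership of $N$ in a set $\mathcal A$ be decidable in space polynomial in $N$. There are a program and a checker such that $N\in\mathcal A$ if and only if some valid word of size $N$ has an output that is not $N$-accepted.

{\it Proof:} Take a deterministic one-tape Turing machine that accepts $1^N$ exactly for $N\in\mathcal A$ and uses $O(N^{k-1})$ cells, where $k\ge2$. Write $N=(k+3)\ell+r$ with $0\le r<k+3$. For $\ell$ at least some constant $\ell_0\ge1$, a configuration fits in $\ell^k$ cells. Write it as an array: a $k$-fold nested list, with $\ell$ items per list and brackets that show the depth. Record the control state in the scanned cell. Each cell is then a fixed function of three adjacent cells of the preceding array, with a border symbol understood at the ends.

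The program chooses $\ell\ge\ell_0$ and $r$ and outputs the initial configuration for $1^N$. It then outputs any number of arbitrary arrays of the same shape, the last containing the accepting state. It uses $k+2$ pairs of counters, each pair with sum at most $\ell$. One pair remembers $\ell$, one serves each nested loop, and one counts off the input in groups of $k+3$. Finally the program clears all but the first pair and expands $\ell$ into a total of $N-1$, never exceeding this total. For each of the finitely many $N\in\mathcal A$ with $\ell<\ell_0$, we add a word of $N-1$ increments with empty output.

The checker guesses a cell of some array. On the way to it, counter $j$ counts the items skipped at depth $j$. The checker remembers the cell and its two neighbors. It then guesses a cell of the next array, decrementing for the items skipped, and accepts if that cell differs from the value prescribed by the three remembered symbols.

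The counters return to zero exactly when the two cells have the same address, and their sum is at most $k\ell<N$. So the output of a valid word of size $N$ is $N$-accepted exactly when it contains an incorrect step. The lemma follows. \hfill$\Box$

{\it Proof of Theorem 3:} Fix $P$. By symmetry, an entry of a reachable fuzzy state of $G^N$ or $H^N$ depends only on how many components occupy each crisp state. There are polynomially many such count vectors. Each entry is a product of $N$ grades, so it has $O(N)$ bits. The next fuzzy state is found by enumerating how many components take each transition. We can thus guess a violation of (\ref{ctrl}), one event at a time, in space polynomial in $N$. Savitch's theorem gives the first direction.

Conversely, apply Lemma 4 to the complement $\mathcal A$ of the given set. Make the checker complete by adding a rejecting sink. We construct $G$ and $H$ such that $K_N\ne L_N$ exactly for $N\in\mathcal A$.

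Each component carries a pool and a mark. The pools include a unit pool, a reservoir, a transit pool, and one pool for each counter of the program. Every event is either a \emph{move}, which gives grade $\frac12$ to each permitted change or stay, or a comparison. A comparison is a diagonal matrix with grades $\frac14,1,\frac12$ and cost (\ref{cost}), where the two sets are specified by pools or by marks. An equality is checked by two comparisons. We use the following blocks, each with its own event names.

\emph{Opening.} Every component moves from the initial state to the unit pool or the reservoir, and takes the mark ``idle''. A component in the unit pool may instead take the checker's initial state as its mark. It is then called a leader.

\emph{Counter commands.} For ${\rm inc}_j$, components may move from the reservoir to the transit pool. The transit and unit pools are checked for equality, and the transit pool is then emptied into counter pool $j$. For ${\rm dec}_j$, exchange the roles of the reservoir and counter pool $j$. For ${\rm zero}_j$, compare counter pool $j$ with the empty set. Marks are unchanged.

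\emph{Output commands.} For ${\rm out}_a$, each leader selects an $a$-transition from its checker state. Idle components may take a mark $+j$, and components with a token mark $j$ may take the mark $-j$. For each $j$ and each sign, the number of these marks is checked for equality with the number of selected transitions having that effect on checker counter $j$. Then leaders complete their transitions, $+j$ becomes $j$, and $-j$ becomes idle. Pools are unchanged.

\emph{Closing.} Compare the reservoir with the empty set. Then every component of the unit pool, except a leader in an accepting state, moves to one of five pools $A_1,A_2,B_1,B_2,B_3$. The \emph{final comparisons} check that $A_1,A_2$ have equal masses, that $B_1,B_2,B_3$ have equal masses, and that no token marks remain.

The allowed strings consist of the opening, the blocks of a word of the program, and the closing. They form a regular language. Each component also runs a crisp deterministic automaton for their prefixes, so that all other strings get grade zero. This defines $H$. Obtain $G$ by raising the positive grades of the final comparisons to $1$.

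For a nonempty prefix $s$ we have $N\le V_N^G(s)\le V_N^H(s)<\infty$, and these values are integers. Call an $N$-tuple of paths \emph{exact} if every step costs at most $N$. Let $\nu$ be the number of components that enter the unit pool.

In an exact tuple, the counter pools hold $\nu$ times the program's counter values. Once the reservoir has been checked, $N$ equals $\nu$ times one plus their final sum. Hence $\nu>0$, the command word is valid, and its size is $N/\nu$. Conversely, a valid word whose size divides $N$ has an exact tuple in $G$ with all marks idle.

Take any optimal tuple for $s$ in $G$, and make all its marks idle. Comparisons of marks then cost at most $N$, so the tuple stays optimal. If $\nu\ne1$, then $\nu=2\alpha+3\beta$ with nonnegative integers $\alpha,\beta$, and the five pools can be filled so that the final comparisons hold. If $\nu=1$, these comparisons are violated by at most $1$.

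Therefore $V_N^H(s)>V_N^G(s)$ is possible only if $s$ reaches the final comparisons, $V_N^G(s)=N$, and $\nu=1$. The command word is then valid and has size $N$.

Consider such a word and its complete event string. Every exact tuple has $\nu=1$. The final comparisons hold exactly when the single unit component is a leader in an accepting state and no tokens remain. The other $N-1$ components supply the tokens. Thus $H$ has an exact tuple if and only if the checker $N$-accepts the output.

It follows that $K_N\ne L_N$ exactly when some valid word of size $N$ has an output that is not $N$-accepted. By Lemma 4 this means $N\in\mathcal A$. With $u\equiv1$, the set $\NN(P)$ is the complement of $\mathcal A$. \hfill$\Box$

\section*{V. Concluding Remarks}

The finite test for max-min automata does not extend to all of their Kronecker powers, even for one event. The excess per component can be computed to any precision, but whether its limit is zero cannot be decided. These results concern the composition of [3]. If all grades are $0$ or $1$, or if components are combined by minimum instead of product, then $L_{G^N}=L_G$ and one test suffices.

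Several questions remain. We do not know whether Theorem 2 holds with the three grades $\{0,\frac12,1\}$, or which sets of sizes occur with one event. Corollary 2(a) concerns real sequences from a given initial state. It does not settle termination of linear-constraint loops from all initial states, or over the rationals or the integers. Corollary 2(c) uses state constraints, and does not settle the problem of [13] in which only the inputs are constrained.

\end{document}
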